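# Notes on the updated nearest-neighbour rule: how many unclassified vectors can it take?

Claude

*Autonomous unpublished manuscript*

A $k$-nearest-neighbour rule based on $N$ classified vectors in $\mathbb R^d$ can be updated by letting $M$ unclassified vectors vote with their estimated class probabilities. We study the self-consistent form of this scheme, with $k$ and $M$ given functions of $N$. It is universally consistent if and only if $k\to\infty$, $k/N\to0$ and $M=O(N)$. If the neighbour relation is symmetrised and $d\ge2$, a universally consistent choice of $k$ exists if and only if $M=o(N^{1+2/d})$.

## Introduction and overview

The ordinary $k$-nearest-neighbour rule needs no assumptions about the class distributions. If $k\to\infty$ and $k/N\to0$, its error rate tends to the Bayes error (Stone, 1977).

Hjort (1986, Section 7.3.C) proposed a way of bringing unclassified vectors into this rule. The $k$ neighbours are sought in the pooled sample, and an unclassified neighbour divides its vote according to estimates of its own posterior probabilities. He suggested some rough choices for these estimates and left the performance of the rule open. The other updating schemes of his Chapter 7 are iterated until the estimates reproduce themselves. Doing the same here gives what is now called label propagation, on the directed nearest-neighbour graph.

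We ask whether this rule keeps Stone's property, and find that it does so only while $M/N$ stays bounded. If $M/N$ is unbounded, however slowly it grows, no sequence of values of $k$ gives universal consistency. For the sequences that avoid two elementary kinds of failure, the rule fails for a topologically typical continuous density on the unit cube. For a suitable labelling with Bayes error zero, its error rate then exceeds 99% infinitely often.

The cause is that the neighbour relation is one-sided. An arbitrarily small ripple in the density can act as a ratchet, so that almost all votes are collected from a set of small probability. Symmetrising the relation removes this effect, and we also find the exact conditions for the symmetrised rule when $d\ge2$.

Section 1 defines the rules and states the results. Section 2 proves sufficiency, Section 3 derives the necessary conditions on $k$, and Section 4 constructs the ratchet. Earlier work is discussed in the concluding remarks.

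## 1. The updated rule

### 1.1 Definitions and results

Let $(X_j,C_j)$, $j=0,1,\dots,n$, be i.i.d. in $\mathbb R^d\times\{1,\dots,K\}$, where $K\ge2$ and $n=N+M$. The vector $X_0$ is to be classified. The class $C_j$ is observed for $j$ in a set $\mathcal L\subset\{1,\dots,n\}$ of size $N$. We may take $\mathcal L$ to be uniformly distributed and independent of everything else. Write
$$\beta=N/n .$$
The numbers $M\ge0$ and $1\le k<n$ are non-random functions of $N$, and limits are taken as $N\to\infty$.

Neighbours are ranked by Euclidean distance. To break ties, each vector receives an independent uniform mark $U_j$, and equally distant vectors are ranked by $|U_j-U_l|$. The marked vectors $X_0,\dots,X_n$ are called the *configuration*.

Let $D_0(j)$ contain the indices of the $k$ nearest neighbours of $X_j$ among $X_1,\dots,X_n$, with $j$ itself excluded. For $j\ge1$, the **one-sided rule** uses $D(j)=D_0(j)$, and the **symmetrised rule** uses
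$$D(j)=D_0(j)\cup\{l\ge1: j\in D_0(l)\}.$$
The votes for class $i$ are the smallest non-negative solution of
$$F_j(i)=I\{C_j=i\}\quad(j\in\mathcal L),\qquad F_j(i)=\frac1{|D(j)|}\sum_{l\in D(j)}F_l(i)\quad(j\notin\mathcal L).\tag{1.1}$$
This solution is reached by iterating from zero votes at the unclassified vectors. The estimated posterior probabilities are
$$P^*(i\mid X_0)=\frac1k\sum_{j\in D_0(0)}F_j(i),\tag{1.2}$$
which is Hjort's formula (7.50). The rule chooses the class with the largest $P^*$, and the lowest label in case of a tie. It is *universally consistent* if its unconditional error probability tends to the Bayes error for every distribution on $\mathbb R^d\times\{1,\dots,K\}$.

**Theorem 1.** *For every $d\ge1$, the one-sided rule is universally consistent if and only if*
$$k\to\infty,\qquad k/N\to0,\qquad M=O(N).\tag{1.3}$$

**Theorem 2.** *For every $d\ge2$, the symmetrised rule is universally consistent if and only if*
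$$k\beta\to\infty,\qquad (k/n)^{2/d}/\beta\to0.\tag{1.4}$$
*A sequence $k$ with these properties exists if and only if $M=o(N^{1+2/d})$.*

The last sentence follows from the first. Condition (1.4) reads $\beta^{-1}\ll k\ll n\beta^{d/2}$, and the ratio of the right end to the left end is $N^{1+d/2}/n^{d/2}$.

**Theorem 3.** *Suppose that $k\beta\to\infty$, $k/n\to0$, and $M/N$ is unbounded. In the space of continuous densities on $[0,1]^d$, with the supremum norm, there is a dense $G_\delta$ set with the following property. For each density in the set and each $\varepsilon>0$, there is a Borel set $A$ such that, if class 1 is $A$ and class 2 is its complement, the error probability of the one-sided rule has upper limit at least $1-\varepsilon$.*

For example, take $M\sim N\log\log N$, $k\sim\sqrt N$ and $d\ge2$. The symmetrised rule is then universally consistent. The one-sided rule fails, in the manner of Theorem 3, for densities arbitrarily close to the uniform one.

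### 1.2 A random walk

Choose $\xi_1$ uniformly from $D_0(0)$, and then $\xi_{s+1}$ uniformly from $D(\xi_s)$, for $s=1,2,\dots$. Write $Y_s=X_{\xi_s}$. The walk uses only the configuration, and every transition probability is at most $1/k$. Let $T$ be the first $s\ge1$ with $\xi_s\in\mathcal L$. The usual description of hitting probabilities as smallest solutions gives
$$P^*(i\mid X_0)=\sum_{j\in\mathcal L}W_jI\{C_j=i\},\qquad W_j=\Pr\{T<\infty,\ \xi_T=j\mid\text{configuration},\mathcal L\}.\tag{1.5}$$

Assume $k\beta\to\infty$. Fix $a\ge1$ and put
$$t=\lceil a/\beta\rceil .$$
Then $\beta t\le2a$ and $t/k\to0$. We take $N$ so large that $t\le k/2$.

**Lemma 1.** *Let $g_s\in[0,1]$ be functions of the configuration and the path, and put $g_\infty=1$. Conditionally on the configuration, and hence also unconditionally,*
$$Eg_T\le e^{-a/2}+\beta\sum_{s=1}^tEg_s,\tag{1.6}$$
$$E\sum_jW_j^2\le e^{-a/2}+t/k.\tag{1.7}$$

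**Proof.** At each step $s\le t$ the walk visits a new index with conditional probability at least $1/2$. Given that the earlier indices are unclassified, a new index belongs to $\mathcal L$ with probability at least $\beta$. Hence $\Pr\{T>t\}\le(1-\beta/2)^t\le e^{-a/2}$.

The event $T=s$ implies $\xi_s\in\mathcal L$, which has probability $\beta$ given the configuration and the path. This proves (1.6).

The sum $\sum W_j^2$ is the probability that two conditionally independent walks stop at the same index. The second walk visits the stopping place of the first within $t$ steps with probability at most $t/k$. This proves (1.7). ∎

## 2. Sufficient conditions

Two things must be shown. The walk should not concentrate on sets of small probability, and it should not move far in $t$ steps.

### 2.1 Two geometric lemmas

We use Stone's cone argument: in any finite set of marked vectors, each is among the $k$ nearest neighbours of at most $\gamma k$ others, where $\gamma$ depends only on $d$. To see this, note that our ranking is the Euclidean ranking of the points $(X_j,\epsilon U_j)$ in $\mathbb R^{d+1}$ when $\epsilon$ is small. Cover this space by $\gamma$ cones of angular diameter less than $\pi/3$, with apex at the given point. In each cone, only the $k$ points closest to the apex can have the apex as a neighbour.

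In particular, $k\le|D(j)|\le(1+\gamma)k$ for the symmetrised rule.

Let $E_u$ denote expectation when $\xi_1$ is instead chosen uniformly from $\{1,\dots,n\}$. Write $\|g\|^2=Eg(X_0)^2$.

**Lemma 2.** *If $\Phi$ is a function of the training data and of $(\xi_1,\xi_2,\dots)$, then*
$$E|\Phi|\le2\gamma\,(E_u\Phi^2)^{1/2}.\tag{2.1}$$
*Consequently*
$$E|g(Y_s)|\le\Gamma_s\|g\|,\tag{2.2}$$
*where $\Gamma_s=2\gamma^{(s+1)/2}$ for the one-sided rule and $\Gamma_s=2\gamma(1+\gamma)^{1/2}$ for the symmetrised rule.*

**Proof.** Let $\nu_j$ be the probability that $\xi_1=j$, given the training data. Then $k^2E\nu_1^2$ is the probability that $X_1$ is a neighbour of each of two independent new vectors. Adjoin both to the sample. Each of them then has $X_1$ among its $k+1$ nearest neighbours, and at most $\gamma(k+1)$ of the $n+1$ vectors other than $X_1$ have this property. By exchangeability,
$$k^2E\nu_1^2\le\frac{\gamma^2(k+1)^2}{n(n+1)},\qquad\text{so that}\qquad nE\sum_j\nu_j^2\le4\gamma^2 .$$
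The Cauchy–Schwarz inequality gives (2.1).

For the one-sided rule, the columns of the transition matrix sum to at most $\gamma$. A uniform start therefore gives each index probability at most $\gamma^{s-1}/n$ at time $s$.

For the symmetrised rule, the measure $m_j=|D(j)|/(nk)$ is reversible and lies between $1/n$ and $(1+\gamma)/n$. A uniform start therefore gives each index probability at most $(1+\gamma)/n$ at all times. In both cases (2.2) follows from (2.1). ∎

**Lemma 3.** *Let $g$ be Lipschitz with compact support, and put $e_j=\max_{l\in D_0(j)}|g(X_l)-g(X_j)|$. There is a constant $c$, depending only on $g$ and $d$, such that for every configuration*
$$\frac1n\sum_{j=1}^ne_j^2\le c\,(k/n)^{2/\max(d,2)}.\tag{2.3}$$

**Proof.** By Jensen's inequality, or by boundedness of $e_j$ when $d=1$, it suffices to show $\sum e_j^d=O(k)$. Let the support of $g$ lie in $\{|x|\le b\}$, and let $R_j$ be the distance from $X_j$ to its $k$th neighbour.

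First consider the vectors with $|X_j|\le4b$. Put $r_j=\min(R_j,1)$, so that $e_j=O(r_j)$. No point lies in more than $k$ of the open balls with centres $X_j$ and radii $r_j/2$. Otherwise the centre of the largest such ball would have $k$ other vectors at distance less than its $R_j$. Comparing volumes gives $\sum r_j^d=O(k)$.

Next consider the vectors with $|X_j|>4b$. Here $e_j>0$ requires $R_j\ge|X_j|-b$. Cover $\mathbb R^d$ by finitely many cones at the origin, within each of which all angles have cosine at least $3/4$. If $x$ and $y$ lie in one cone and $4b<|y|\le|x|$, then
$$|x-y|^2\le|x|^2-\tfrac12|x||y|<(|x|-b)^2 .$$
So at most $k$ of these vectors in each cone have $e_j>0$. ∎

### 2.2 Proof of sufficiency in Theorems 1 and 2

Both (1.3) and (1.4) imply $k\beta\to\infty$ and $k/n\to0$. Fix $a$, and let $g$ be as in Lemma 3. We first show that
$$\max_{s\le t}E|g(Y_s)-g(X_0)|\to0.\tag{2.4}$$
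For $s=1$, apply (2.3) to the sample with $X_0$ adjoined and use exchangeability.

Under (1.3), $t$ is bounded. For the one-sided walk,
$$E_u\{g(Y_{s+1})-g(Y_s)\}^2\le\gamma^{s-1}E\,\frac1n\sum_je_j^2\to0 ,$$
and (2.1) gives (2.4).

For the symmetrised walk, the transition matrix $P$ is self-adjoint with respect to $m$. Since $1-z^s\le s(1-z)$ on $[-1,1]$, we have, given the sample,
$$\sum_jm_jE\bigl[\{g(Y_{s+1})-g(Y_1)\}^2\mid\xi_1=j\bigr]=2\langle g,(I-P^s)g\rangle_m\le2s\langle g,(I-P)g\rangle_m\le\frac{2s}n\sum_je_j^2 .$$
For $d\ge2$ and $s\le t$, this is $O\{(k/n)^{2/d}/\beta\}$, which tends to zero under (1.4). Since $m_j\ge1/n$, inequality (2.1) again gives (2.4).

Now fix a class $i$, and let $\eta(x)$ be its true posterior probability. By (1.5),
$$P^*(i\mid X_0)-\eta(X_0)=\sum_jW_j\bigl[I\{C_j=i\}-\eta(X_j)\bigr]+\sum_jW_j\{\eta(X_j)-\eta(X_0)\}-\Bigl(1-\sum_jW_j\Bigr)\eta(X_0).$$
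Given the configuration and $\mathcal L$, the terms of the first sum are independent and centred. Lemma 1 therefore gives
$$E|P^*(i\mid X_0)-\eta(X_0)|\le(e^{-a/2}+t/k)^{1/2}+e^{-a/2}+2a\max_{s\le t}E|\eta(Y_s)-\eta(X_0)| .$$

In both cases $\max_{s\le t}\Gamma_s$ is bounded by a constant $\Gamma$ that does not depend on $N$. By (2.2) and (2.4), the last maximum is at most $(1+\Gamma)\|\eta-g\|+o(1)$. Compactly supported Lipschitz functions are dense in $L^2$, so this maximum tends to zero.

Letting $a\to\infty$ shows that $P^*(i\mid X_0)\to\eta(X_0)$ in mean. The excess error probability is at most the sum of these mean errors over the classes, so it tends to zero. ∎

**Remark 1.** The restriction on $M$ comes from iterating. Suppose that the unclassified votes in (1.2) are instead given by a $[0,1]$-valued posterior estimate, built from the classified vectors and consistent in mean. This single pass is consistent for any $M$, provided $k\to\infty$ and $k/n\to0$. Indeed, the noise in the classified votes has variance at most $1/k$, the error in the other votes is controlled by (2.1), and $E|\eta(Y_1)-\eta(X_0)|\to0$ as above.

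## 3. Necessary conditions on $k$

Only classes 1 and 2 are used in the examples below. Sections 3.1 and 3.2 apply to both rules.

### 3.1 The condition $k\beta\to\infty$

Suppose $k\beta\le b$ along a subsequence. Then $k/n\le b/N\to0$ along it. Let $X$ have the natural distribution on the Cantor set obtained by repeatedly keeping the two outer quarters of an interval, placed on a line in $\mathbb R^d$. Let the class be independent of $X$, equal to 1 with probability $1/3$ and to 2 otherwise. The Bayes error is $1/3$.

Each interval of the construction is shorter than its distance to the rest of the Cantor set. If it holds more than $k$ sample vectors, it therefore contains the $k$ nearest neighbours of each of its points.

Let $J$ be the interval containing $X_0$ whose expected sample count $m_0$ lies in $[16k,32k)$. The rest of the Cantor set is covered by the siblings of $J$ and of its ancestors. These have expected counts $m_0,2m_0,4m_0,\dots$. By the Chernoff bound, the probability that $J$ or one of these intervals holds at most $k$ vectors is at most
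$$2e^{-2}+e^{-4}+e^{-8}+\cdots<1/3 .$$
By Markov's inequality, $J$ holds more than $96k$ vectors with probability at most $1/3$. With probability at least $1/3$, then, neither walk can leave $J$, and $J$ holds at most $96k$ vectors.

Given such a configuration, the number $Z$ of classified vectors in $J$ has mean at most $96b$. None of them is from class 2 with probability $E3^{-Z}\ge3^{-96b}$, and in that case the rule chooses class 1. The error probability is thus at least $\frac13+\frac19\,3^{-96b}$.

### 3.2 The condition $k/n\to0$

We may now assume $k\beta\to\infty$. Let $X$ be uniform on $[0,1]^d$, let class 1 be a set $A$ of volume $w>0$, and let class 2 be its complement. Put
$$\phi(x)=1-P^*(2\mid x).$$
This is the conditional probability that $T=\infty$ or $Y_T\in A$. The rule can choose class 1 only where $\phi\ge1/2$.

Suppose $k/n\ge c>0$ along a subsequence. Given the configuration, $\Pr\{Y_s\in A\}$ is at most the number of sample vectors in $A$ divided by $k$. The conditional form of (1.6) gives
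$$E\{\phi(X_0)\mid X_0\in A\}\le e^{-a/2}+2aw/c .$$
Choose $a$, and then $w$, to make this at most $1/4$. The error probability is then at least $w/2$, whereas the Bayes error is zero.

### 3.3 The condition $(k/n)^{2/d}=o(\beta)$ for the symmetrised rule

Put $r=(k/n)^{1/d}$. We may assume $k\beta\to\infty$ and $r\to0$. Suppose $\beta=O(r^2)$ along a subsequence, to which we restrict attention. Then $\beta\to0$ and $kr^2\to\infty$. The latter gives $k\ge n^{2/(d+2)}$ for large $N$.

Keep the setting of Section 3.2, and let $A$ consist of the points for which the fractional part of $mx_1$ is less than $1/L$. The integers $L$ and $m$ will be chosen in that order. By (1.6) and (2.2), we can fix $a$ and $L$ so that, for every $m$ and all large $N$,
$$E\int\phi\,dx\le e^{-a/2}+4a\gamma(1+\gamma)^{1/2}L^{-1/2}\le\tfrac18 .\tag{3.1}$$
We show that $\phi$ varies too slowly to be large on $A$ while satisfying (3.1).

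Write $F_j=F_j(2)$. Equations (1.1) are the stationarity conditions for the convex function
$$\mathcal E(F)=\sum_{\text{edges }\{j,l\}}(F_j-F_l)^2$$
with the classified values held fixed. Thus $F$ is a minimiser. Comparing with zero votes at all unclassified vectors gives
$$\mathcal E(F)\le(1+\gamma)kN.\tag{3.2}$$

Divide the unit cube into equal cubic cells of side $\sigma\in[b_0r/2,b_0r]$, where $b_0$ is a small constant depending on $d$. Since $k/\log n\to\infty$, with probability tending to one every cell holds between $n\sigma^d/2$ and $2n\sigma^d$ vectors. We work on this event. If $b_0$ is small enough, any two vectors in cells with a common face are neighbours. Also, the $k$ nearest neighbours of any point of the cube lie within distance $O(\sigma)$ of it.

Let $n_Q$, $\bar F_Q$ and $V_Q$ be the number, mean and variance of the votes in cell $Q$. For cells with a common face,
$$\sum_{j\in Q,\,l\in Q'}(F_j-F_l)^2=n_Qn_{Q'}\Delta_{QQ'},\qquad \Delta_{QQ'}=(\bar F_Q-\bar F_{Q'})^2+V_Q+V_{Q'} .$$
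By (3.2), $\sigma^d\sum\Delta_{QQ'}=O(\beta)$, the sum being over such pairs.

For $x\in Q$, Jensen's inequality bounds $\{P^*(2\mid x)-\bar F_Q\}^2$ by a constant times the sum of the $\Delta$'s within distance $O(\sigma)$ of $Q$. Its integral over the cube is therefore $O(\beta)$. A shift by $z$ along the first unit vector $\mathbf e$ crosses at most $z/\sigma+1$ cell faces. Summing the differences of cell means and using the Cauchy–Schwarz inequality, we obtain, for $0\le z\le1/m$,
$$\int\{\phi(x+z\mathbf e)-\phi(x)\}^2dx=O\{(z/\sigma+1)^2\beta\}\le c_0^2/m^2+o(1).$$
The integral is over those $x$ for which both points lie in the cube, and $c_0$ depends on neither $L$ nor $m$.

The $L$ translates of $A$ by $0,\frac1{mL},\dots,\frac{L-1}{mL}$ tile the cube. Hence
$$L\int_A\phi\,dx\le\int\phi\,dx+Lc_0/m+o(1).$$
Choose $m\ge8Lc_0$. Then (3.1) gives $E\{\phi(X_0)\mid X_0\in A\}\le\frac14+o(1)$, and the error probability is at least $1/(2L)-o(1)$. The Bayes error is zero. This completes the proof of Theorem 2. ∎

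## 4. A ratchet in the one-sided rule

It remains to prove Theorem 3. Together with Sections 3.1 and 3.2, it shows that a universally consistent one-sided rule must have $k\beta\to\infty$, $k/n\to0$ and $M=O(N)$. These conditions are equivalent to (1.3), so Theorem 1 will follow.

### 4.1 A periodic density with a net drift

Let $q$ be a continuous function on $\mathbb R^d$, bounded away from zero and infinity, and let $\lambda>0$. The large-sample form of one step of the walk is
$$P_{q,\lambda}u(x)=\frac1\lambda\int_{|y-x|\le r(x)}u(y)q(y)\,dy,\qquad\text{where}\quad\int_{|y-x|\le r(x)}q(y)\,dy=\lambda .$$
In Sections 4.1 and 4.2 all functions depend on the first coordinate only, and we identify them with functions on $\mathbb R$. Brackets $\langle\cdot\rangle$ denote the mean over a period.

**Lemma 4.** *Let $p$ be smooth, positive and $2\pi$-periodic. Put $\ell=\log p$, and suppose that*
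$$J=\langle p^{-2/d}(\ell')^3\rangle>0 .$$
*For every sufficiently small $\lambda$ there are a constant $v>0$ and a smooth function $u$, with $u'$ positive and periodic, such that $P_{p,\lambda}u-u\ge v$ everywhere.*

**Proof.** Let $\lambda$ be the volume of a ball of radius $\epsilon$. Uniformly in $x$,
$$r=r(x)=\epsilon\,p(x)^{-1/d}\{1+O(\epsilon^2)\}.$$
We take $u'=p^{-2}(1+\epsilon^2\psi)$, where the smooth periodic function $\psi$ is chosen below and does not depend on $\epsilon$.

Fix $x$ and put $g(y)=p(y)\{u(y)-u(x)\}$. Let $S$ be the first coordinate of a uniform point in the unit ball. Its odd moments vanish, $ES^2=1/(d+2)$, and $ES^4=3/\{(d+2)(d+4)\}$. Taylor's formula gives, uniformly in $x$,
$$P_{p,\lambda}u(x)-u(x)=\Bigl(\frac r\epsilon\Bigr)^dEg(x+rS)=\Bigl(\frac r\epsilon\Bigr)^d\frac{r^2}{2(d+2)}\Bigl[g''(x)+\frac{r^2g''''(x)}{4(d+4)}+O(\epsilon^4)\Bigr].\tag{4.1}$$
At the point $x$ we have $pg''=(p^2u')'=\epsilon^2\psi'$.

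To find $g''''(x)$, first set $\epsilon=0$ in $u$, and put $V=p''/p=\ell''+(\ell')^2$. Then $g''=Vg$ identically, with $g(x)=0$ and $g'(x)=1/p(x)$. Differentiating twice gives $pg''''=2V'$ at $x$. For positive $\epsilon$ this holds with error $O(\epsilon^2)$. The square bracket in (4.1) therefore equals
$$\frac{\epsilon^2}{p}\Bigl\{\psi'+\frac{p^{-2/d}V'}{2(d+4)}\Bigr\}+O(\epsilon^4).\tag{4.2}$$

Two integrations by parts give
$$\langle p^{-2/d}V'\rangle=\frac2d\bigl\langle p^{-2/d}\{\ell'\ell''+(\ell')^3\}\bigr\rangle=\frac2d\Bigl(\frac1d+1\Bigr)J .$$
We can thus choose a periodic $\psi$ for which the expression in braces in (4.2) is the positive constant $(d+1)J/\{d^2(d+4)\}$. The lemma follows for small $\epsilon$. ∎

The condition $J>0$ can be met arbitrarily close to the constant function. Take $p$ proportional to
$$\{1-\kappa(\sin x+\tfrac12\sin2x)\}^{-3d/2},\tag{4.3}$$
with $\kappa>0$ small and $\langle p\rangle=1$. Then $J$ is a positive multiple of $\langle(\cos x+\cos2x)^3\rangle=3/4$.

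**Remark 2.** If the radius were constant, the factor $p^{-2/d}$ would be absent from (4.2). The mean would then be $\langle V'\rangle=0$. The drift arises because the radius of the neighbourhood adapts to the density.

### 4.2 Folding the ratchet

We now let long stretches of the ratchet alternate with their mirror images.

**Lemma 5.** *For every $\delta\in(0,1)$ there are constants $\lambda,c>0$, a continuous function $q$, a Lipschitz function $G$ with values in $[0,1]$, and a set $H$, such that $q$, $G$ and $I_H$ have a common period and*
$$|q-1|\le\delta,\qquad\langle q\rangle=1,\qquad\langle I_H\rangle\ge1-\delta,\qquad P_{q,\lambda}G-G\ge c\,(I_H-\delta).\tag{4.4}$$

**Proof.** Take $p$ from (4.3) with $|p-1|\le\delta$. Take $\lambda$, $u$ and $v$ from Lemma 4, with $u(0)=0$. Let $g_0$ be a smooth non-decreasing map of $[0,1]$ onto itself, constant near both ends, with $g_0'\ge1$ on $[\delta/4,1-\delta/4]$.

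Let $B$ be a large multiple of $2\pi$, and let $\Lambda(x)$ be the distance from $x$ to $2B\mathbb Z$. Put
$$q=p\circ\Lambda,\qquad z=\frac{u\circ\Lambda}{u(B)},\qquad G=g_0(z),\qquad H=\{\delta/4\le z\le1-\delta/4\}.$$
Since $u$ is a linear function plus a periodic one, $\langle I_H\rangle\to1-\delta/2$ as $B\to\infty$.

The radii $r(x)$ are bounded independently of $B$. Suppose the ball at $x$ meets a fold, that is, a point of $B\mathbb Z$. For large $B$ the function $G$ is then constant on the ball and $x\notin H$, so the last inequality in (4.4) holds.

On any other ball, $q$ is a translate of $p$ or of its mirror image. Lemma 4 and Taylor's formula give
$$P_{q,\lambda}G-G\ge\frac{v\,g_0'(z)}{u(B)}-O\{u(B)^{-2}\}.$$
For large $B$ this proves (4.4) with $c=v/u(B)$. ∎

### 4.3 Proof of Theorem 3

Let $\mathcal O_j$ be the set of continuous densities on $[0,1]^d$ for which there are an $N\ge j$ and a Borel set $A$, of volume less than $2^{-j}$, such that
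$$\Pr\{T<\infty,\ Y_T\in A\}>1-2^{-j}.\tag{4.5}$$
For fixed $N$ and $A$, this probability is continuous in the density. Hence $\mathcal O_j$ is open. We show that it is dense, working along a subsequence with $\beta\to0$.

*Construction of the density.* Take any continuous density and a small $\delta>0$. Within distance $\delta$ of it there is a strictly positive continuous density $f_0$ which takes constant values $c_i$ on finitely many disjoint closed cubes $Q_i$, of total volume greater than $1-\delta$.

Choose a Lipschitz function $\chi$ with values in $[0,1]$, compactly supported in the interiors of these cubes, and equal to 1 on a set of volume at least $1-\delta$. Choose a second such function $\chi_1$, equal to 1 on a neighbourhood of the support of $\chi$.

Take $q,G,H,\lambda,c$ from Lemma 5. Put $h=k/n$ and $\sigma_i=\{h/(\lambda c_i)\}^{1/d}$. For $x\in Q_i$ define
$$f_N(x)=Z_N^{-1}f_0(x)\bigl[1+\chi_1(x)\{q(x/\sigma_i)-1\}\bigr],\qquad\Psi(x)=\chi(x)G(x/\sigma_i).$$
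Outside the cubes put $f_N=f_0/Z_N$ and $\Psi=0$. Here $Z_N$ is the normalising constant. Since $h\to0$ and $\langle q\rangle=1$, we have $Z_N\to1$. Thus $f_N$ is a continuous density and
$$\sup|f_N-f_0|\le\delta\sup f_0+o(1).$$
Let $H_N$ be the union of the sets $\{x\in Q_i:\chi(x)=1,\ x/\sigma_i\in H\}$. Its complement $A_N$ in the unit cube has volume at most $2\delta+o(1)$.

*Passage to the sample.* Draw the configuration from $f_N$. Fix $a$, and let $t=\lceil a/\beta\rceil$ as before. Since $f_N$ is bounded below, there is a constant $\rho$ such that, for large $N$, every ball of radius $\rho h^{1/d}/2$ centred in the cube has probability at least $4h$.

Fix a small $\theta>0$, and divide the cube into equal cells of side between $\theta h^{1/d}/2$ and $\theta h^{1/d}$. Call the configuration *good* if every cell within distance $(t+2)\rho h^{1/d}$ of $X_0$ has a sample count within a factor $1\pm\theta$ of its expectation.

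There are $O(t^d)=O(k^d)$ such cells, and each has expected count at least a constant times $k$. By the Chernoff bound, the configuration is good with probability tending to one. Only cells near $X_0$ are involved, so no relation between $k$ and $\log n$ is needed.

In a good configuration, each of the first $t+1$ steps of the walk has length at most $\rho h^{1/d}$. Let $X_l$ be a vector that can be reached within $t$ steps, and suppose first that it lies in $Q_i$ and in the support of $\chi$. The implied constants in what follows depend on neither $\theta$ nor $N$.

Consider a ball about $X_l$ of radius at most $\rho h^{1/d}$. The cells meeting its boundary have total probability $O(\theta h)$, and $G(\cdot/\sigma_i)$ varies by $O(\theta)$ on a cell. The number of sample vectors in the ball, and the sum of $G(\cdot/\sigma_i)$ over them, therefore agree with the corresponding integrals against $nf_N$ to within $O(\theta k)$.

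It follows that the $k$-nearest-neighbour ball has probability $h\{1+O(\theta)+o(1)\}$. After division of the coordinates by $\sigma_i$, it has $q$-mass $\lambda\{1+O(\theta)+o(1)\}$. The function $\chi$ varies by $o(1)$ on it. Hence, uniformly in $l$,
$$\frac1k\sum_{l'\in D(l)}\Psi(X_{l'})-\Psi(X_l)=\chi(X_l)\,(P_{q,\lambda}G-G)(X_l/\sigma_i)+O(\theta)+o(1).$$
For small $\theta$ and large $N$, (4.4) now gives
$$\frac1k\sum_{l'\in D(l)}\Psi(X_{l'})-\Psi(X_l)\ge c\,\{I_{H_N}(X_l)-2\delta\}.\tag{4.6}$$
If $X_l$ lies outside the support of $\chi$, then $\Psi(X_l)=0$ and $X_l\notin H_N$, so (4.6) holds there too.

*Where the walk stops.* Sum (4.6) along the walk and take expectations. Since $0\le\Psi\le1$, every good configuration satisfies
$$\sum_{s=1}^t\Pr\{Y_s\in H_N\mid\text{configuration}\}\le1/c+2\delta t .$$
Apply (1.6) with $g_s=I\{Y_s\in H_N\}$. As $\beta\to0$ and $\beta t\to a$, we find
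$$\Pr\{T<\infty,\ Y_T\in A_N\}\ge1-e^{-a/2}-2a\delta-o(1).$$
Take $a=\delta^{-1/2}$. For small $\delta$ and then large $N$, the density $f_N$ belongs to $\mathcal O_j$ and is as close as desired to the original density. So $\mathcal O_j$ is dense.

*Conclusion.* The continuous densities form a complete metric space, so $\bigcap_j\mathcal O_j$ is a dense $G_\delta$ by Baire's theorem. Let $f$ belong to it, with sample sizes $N_j$ and sets $A^{(j)}$ satisfying (4.5). Put $A=\bigcup_{j\ge j_0}A^{(j)}$, with $j_0$ so large that $\int_Af\le\varepsilon$.

If class 1 is $A$, then (1.5) and (4.5) give $EP^*(1\mid X_0)\to1$ along $N_j$. The rule therefore chooses class 1 with probability tending to one. But $X_0$ belongs to class 2 with probability at least $1-\varepsilon$. This proves Theorem 3, and with it Theorem 1. ∎

## 5. Concluding remarks

Equations (1.1) are known in machine learning from Zhu and Ghahramani (2002) and Zhu, Ghahramani and Lafferty (2003), along with the random walk and energy interpretations. Nadler, Srebro and Zhou (2009) showed that the method can degenerate when $N$ is fixed and $M\to\infty$. The comparison in (3.2) is a form of their argument.

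The closest consistency results concern symmetric graphs with a fixed bandwidth $h$, and they restrict the distribution. Du, Zhao and Wang (2017) allow noisy responses, assume a density bounded below on a compact support, and prove consistency for $M=o(Nh^d)$. They conjecture that it may fail when $M$ grows faster than $N$. For universal consistency on nearest-neighbour graphs, this is exactly the boundary for the one-sided rule, while the symmetrised rule goes well beyond it.

Calder, Slepčev and Thorpe (2023) treat smooth densities and regular, noiseless labels, and locate the transition at $\beta\asymp h^2$, up to logarithms. The second condition in (1.4) is the counterpart of their threshold. Theorem 2 shows that, together with $k\beta\to\infty$, it is the exact condition over all distributions, with no smoothness assumptions and no logarithmic loss. We know of no earlier characterisation of universal consistency for either rule.

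Section 2 follows the plan of Stone (1977); see also Devroye, Györfi and Lugosi (1996) for the cone argument and for tie-breaking. The displacement bound for the reversible walk is the Markov type 2 inequality of Ball (1992).

For smooth densities, the one-sided walk has a diffusion limit whose drift is proportional to the gradient of the log density (Ting, Huang and Jordan, 2010; Hashimoto, Sun and Jaakkola, 2015). That limit has no net motion in a periodic density, and Lemma 4 comes from the next term of the expansion. Transport by asymmetric periodic structures is familiar in physics (Reimann, 2002). Its occurrence in nearest-neighbour classification appears to be new.

The choice of the smallest solution in (1.1), and the treatment of tied classes, matter only in Section 3.1. Any solution with values in $[0,1]$ changes $P^*$ by at most the conditional probability that $T=\infty$. This is negligible when $k\beta\to\infty$.

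Some questions are not settled here. We have not treated data-dependent choices of $k$. For the symmetrised rule with $d=1$, Section 2 proves that $k\beta\to\infty$ and $k/N\to0$ suffice, but we have not found the exact condition. Finally, the densities in Theorem 3 are only continuous and the classes only measurable. It would be useful to know how much smoothness of the density disables the ratchet.
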